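# A sharp description of the limits of penalisation and Scholtes relaxation for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact sequential penalisation and Scholtes relaxation methods for the Mathematical Program with Complementarity Constraints (MPCC). Ward, Zemkoho and Ahipaşaoğlu proved that their feasible limits are C-stationary under the qualification MPCC-MFCQ-C. We weaken this assumption and strengthen the conclusion. Under a directional quasinormality condition, every feasible limit has one of two properties: the linearised subproblem has a KKT point, or the linearised MPCC has a non-zero C-stationary point. This is strictly stronger than C-stationarity and can even exclude M-stationary points. Conversely, every point with the first property is a limit. Under constant rank, that property characterises the feasible limits of penalisation exactly. We also determine the weakest assumption and the strongest conclusion that can be stated in terms of first-order data. Finally, for hyperparameter tuning of support vector machines, every accumulation point of either method with a positive kernel parameter is feasible and C-stationary, whatever the data.

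**Keywords:** complementarity constraints, penalisation, relaxation, quasinormality, support vector machines

## 1 Introduction

Complementarity constraints arise whenever an equilibrium or a lower-level problem is embedded in an optimisation model. They violate the standard constraint qualifications (CQs), so the MPCC has its own CQs and stationarity concepts [2]. Two standard solution methods either penalise the complementarity products or bound them by a small parameter.

The limits of these methods have been shown to be C-stationary under successively weaker CQs. The early results assume the linear independence qualification MPCC-LICQ [3–5]. For relaxation, this was weakened to the Mangasarian–Fromovitz condition for the tightened program, MPCC-MFCQ-T [6, 7]. Ward, Zemkoho and Ahipaşaoğlu [1, Theorems 3.1 and 3.4] treat both methods under the still weaker MPCC-MFCQ-C. They also show that their weakest qualification, MPCC-MFCQ-R, is insufficient for relaxation.

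A second line of work uses sequential optimality conditions. Andreani et al. [8] introduced AC-regularity, the weakest CQ under which every approximately C-stationary point is C-stationary. They used it to extend the convergence theory of several methods, in particular to affine constraints; see also [9]. More recent guarantees concern modified methods [10, 11]. In the converse direction, Lämmel and Shikhman [12] show that KKT points of the relaxation approach each C-stationary point that satisfies MPCC-LICQ and further nondegeneracy conditions.

We show that, without MPCC-LICQ, C-stationarity is too coarse to describe the limits. We introduce three stronger concepts, called P-, R- and D-stationarity, and a qualification MPCC-QN-D. The latter is strictly weaker than MPCC-MFCQ-C and can hold where AC-regularity fails. Under MPCC-QN-D we prove the following.

- Feasible limits of penalisation are P- or D-stationary, and P-stationary points are limits. Under constant rank, the feasible limits are exactly the P-stationary points (Theorem 3.4).
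- Limits of relaxation are R- or D-stationary, and R-stationary points are limits (Theorem 3.6).

Corollary 3.8 shows that nothing more can be deduced from the values and gradients of the problem functions at the limit. It also identifies exactly which first-order condition has to be added to MPCC-MFCQ-R.

We then turn to the Support Vector Machine (SVM) model of [1]. The guarantee given there requires a positive regularisation parameter, distinct training inputs, a free support vector in each fold and, for penalisation, a feasible limit. We remove all four requirements.

Section 2 introduces the qualifications and stationarity concepts. Section 3 contains the convergence and sharpness results, and Section 4 the application.

## 2 Preliminaries on MPCCs

We consider
$$
\min_{z\in\mathbb R^n} f(z)\quad\text{subject to}\quad g(z)\ge0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0, \tag{MPCC}
$$
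where all functions are continuously differentiable and $G,H$ have $r$ components. Put $\Omega=\{z: g(z)\ge0,\ h(z)=0,\ G(z)\ge0,\ H(z)\ge0\}$.

Throughout, $z^*$ is a feasible point and index sets are taken at $z^*$:
$$
I^g=\{i:g_i=0\},\quad I^G=\{i:G_i=0<H_i\},\quad I^H=\{i:H_i=0<G_i\},\quad I^{GH}=\{i:G_i=H_i=0\}.
$$
The *active functions* are the $g_i$ with $i\in I^g$, all $h_i$, the $G_i$ with $i\in I^G\cup I^{GH}$, and the $H_i$ with $i\in I^H\cup I^{GH}$. We list them as $c_j$, $j\in\mathcal A$, and put $A_j=\nabla c_j(z^*)$. We also use the functions as indices, as in $A_{G_i}$.

Let $X_0$ be the set defined by the active constraints of the relaxed program:
$$
g_i\ge0\ (i\in I^g),\quad h=0,\quad G_i=0\ (i\in I^G),\quad H_i=0\ (i\in I^H),\quad G_i,H_i\ge0\ (i\in I^{GH}).
$$
Near $z^*$ it is contained in $\Omega$. Replacing each $c_j(z)$ by $A_j^\top d$ in this system defines a polyhedral cone $T_0$. The linearised feasible set of (MPCC) is
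$$
T=\{d\in T_0:\ q_i(d)=0\ \text{for } i\in I^{GH}\},\qquad q_i(d):=(A_{G_i}^\top d)(A_{H_i}^\top d).
$$

### 2.1 Constraint qualifications

Let $a\in\mathbb R^{\mathcal A}$ satisfy $a_{g_i}\ge0$ for $i\in I^g$. We say that $a$ is

- a *C-multiplier* if $a_{G_i}a_{H_i}\ge0$ for $i\in I^{GH}$;
- an *S-multiplier* if $a_{G_i},a_{H_i}\ge0$ for $i\in I^{GH}$;
- *abnormal* if $a\ne0$ and $\sum_ja_jA_j=0$;
- *complementary to* $d$ if $a_jA_j^\top d=0$ for all $j$.

In their dual forms [1], MPCC-MFCQ-T, MPCC-MFCQ-C and MPCC-MFCQ-R respectively exclude all abnormal multipliers, the abnormal C-multipliers and the abnormal S-multipliers. We also refer to the following conditions.

- MPCC-LICQ: the $A_j$ are linearly independent.
- MPCC-CRCQ: every subfamily of the $\nabla c_j(z)$ has constant rank near $z^*$. This holds for affine constraints.
- MPCC-CPLD: for each abnormal $a$, the gradients $\nabla c_j(z)$ with $a_j\ne0$ remain linearly dependent near $z^*$.
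- AC-regularity [8]: the map $z\mapsto\{\sum_ja_j\nabla c_j(z): a\text{ a C-multiplier}\}$ is outer semicontinuous at $z^*$.

**Definition 2.1.** MPCC-MFCQ-D holds at $z^*$ if MPCC-MFCQ-R holds and no abnormal C-multiplier is complementary to a non-zero $d\in T$.

A *violating sequence* for $a\neq0$ is a sequence $y^k\to z^*$ such that $a_jc_j(y^k)<0$ whenever $a_j\ne0$. It has *direction* $d$ if $(y^k-z^*)/\|y^k-z^*\|\to d$.

**Definition 2.2.** MPCC-QN-R holds at $z^*$ if no abnormal S-multiplier has a violating sequence. MPCC-QN-D holds if, in addition, no abnormal C-multiplier has a violating sequence with direction in $T$.

MPCC-QN-R is Hestenes' quasinormality [13] for the system $X_0$. A version with the signs of M-stationarity appears in [14]. The idea of restricting such conditions to directions comes from Gfrerer [15] and, for quasinormality, from [16, 17].

If an abnormal $a$ has a violating sequence with direction $d$, the numbers $a_jA_j^\top d$ are non-positive and sum to zero. Hence
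$$
a\text{ is complementary to }d. \tag{2.1}
$$

**Theorem 2.3.** At any feasible point, MPCC-MFCQ-R implies MPCC-QN-R, and
$$
\text{MPCC-MFCQ-C}\Rightarrow\text{MPCC-MFCQ-D}\Rightarrow\text{MPCC-QN-D}\Leftarrow\text{MPCC-CPLD}\Leftarrow\text{MPCC-CRCQ}.
$$

*Proof.* By (2.1), MPCC-MFCQ-D implies MPCC-QN-D. For any $C^1$ system of equations and inequalities, CPLD implies quasinormality [18]. Apply this to the tightened program, in which all active $G_i$ and $H_i$ are equality constraints. It shows that under MPCC-CPLD no abnormal multiplier has a violating sequence. The other implications follow directly from the definitions. ∎

Affine constraints with a repeated equation show that MPCC-QN-D does not imply MPCC-MFCQ-D. The next example separates MPCC-MFCQ-D from the earlier conditions.

**Example 2.4.** Take $g_1=z_1+z_2^2$, $g_2=z_1-z_2$, $G=z_1$, $H=z_2$ and $z^*=0$. The abnormal C-multipliers are the positive multiples of $(1,0,-1,0)$, and $T=\mathbb R_+\times\{0\}$. Thus MPCC-MFCQ-D holds, while MPCC-MFCQ-C and MPCC-CPLD fail.

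AC-regularity fails too. At $z=(0,\delta)$ with $\delta>0$, the C-multiplier $(\frac1{2\delta},0,-1-\frac1{2\delta},0)$ generates the vector $(-1,1)$. Generating this vector at the origin would require $a_G<0<a_H$.

We need two consequences of these qualifications.

**Lemma 2.5.** Let MPCC-QN-R hold, and let $X$ be $X_0$ or $\Omega$.

(i) For $d\in T_0$, we have $\operatorname{dist}(z^*+\sigma d,X_0)=o(\sigma)$ as $\sigma\downarrow0$.

(ii) There is $\kappa>0$ with the following property. Suppose that $z$ is close to $z^*$ and locally minimises on $X$ a function $\psi$ that is $L$-Lipschitz near $z$. Then the Clarke subdifferential $\partial\psi(z)$ contains a vector $\sum_jb_j\nabla c_j(z)$ with $|b_j|\le\kappa L$, $b_jc_j(z)=0$, and $b_j\ge0$ for the inequality constraints of $X$.

*Proof.* Near $z^*$, both sets are systems in the $c_j$ whose sign-admissible multipliers are S-multipliers. Both are therefore quasinormal. A quasinormal $C^1$ system has a local error bound $\operatorname{dist}(\cdot,X)\le\kappa\phi$, where $\phi$ is the sum of the constraint violations [16, 17]. This gives (i). By exact penalisation [19, Proposition 2.4.3], the point $z$ in (ii) is an unconstrained local minimiser of $\psi+\kappa L\phi$. The sum rule now gives (ii). ∎

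**Lemma 2.6.** Under MPCC-CRCQ, there are vectors $e(z)$ such that
$$
A_j^\top e(z)=(1+o(1))\,c_j(z)\qquad\text{for all } j\in\mathcal A,\text{ as } z\to z^*.
$$

*Proof.* Order $\mathcal A$ by increasing $|c_j(z)|$. In this order, select $j$ whenever $A_j$ is not in the span of the vectors already selected. Choose $e=e(z)$ with $A_j^\top e=c_j(z)$ for the selected indices.

Let $j$ be unselected, and let $B$ be the set of selected indices preceding it. By the constant rank theorem, $c_j=\Psi(c_B)$ near $z^*$ for a $C^1$ function $\Psi$ with $\Psi(0)=0$. (If $B=\emptyset$, then $c_j$ vanishes near $z^*$.) Hence $A_j=\sum_{k\in B}\partial_k\Psi(0)A_k$, and
$$
|c_j(z)-A_j^\top e|=|\Psi(c_B(z))-\nabla\Psi(0)^\top c_B(z)|\le o(1)\max_{k\in B}|c_k(z)|\le o(1)|c_j(z)|.
$$
Only finitely many pairs $(j,B)$ occur, so the estimate is uniform. ∎

### 2.2 Stationarity

The point $z^*$ is C-stationary (S-stationary) if $\nabla f(z^*)=\sum_ja_jA_j$ for a C-multiplier (S-multiplier) $a$. It is M-stationary if this holds for a C-multiplier in which no biactive pair has two negative entries.

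**Definition 2.7.** Consider the equation
$$
\nabla f(z^*)+\sum_{i\in I^{GH}}\bar\omega_i\nabla q_i(d)=\sum_jb_jA_j, \tag{2.2}
$$
where $d\in T_0$ and $b$ is an S-multiplier complementary to $d$. We call $z^*$

- *P-stationary* if (2.2) has a solution with all $\bar\omega_i=1$;
- *R-stationary* if (2.2) has a solution with $\bar\omega_i\ge0$, $q_i(d)\le1$ and $\bar\omega_i(1-q_i(d))=0$ for all $i\in I^{GH}$;
- *D-stationary* if $\nabla f(z^*)=\sum_ja_jA_j$ for a C-multiplier $a$ that is complementary to some non-zero $d\in T$.

P- and R-stationarity say, respectively, that the linearised subproblems
$$
\min_{d\in T_0}\ \nabla f(z^*)^\top d+\sum_iq_i(d)\qquad\text{and}\qquad\min_{d\in T_0}\ \{\nabla f(z^*)^\top d:\ q_i(d)\le1\ \forall i\}
$$
have a KKT point. D-stationarity says that the linearised MPCC has a non-zero C-stationary point. It is the C-analogue of the directional M-stationarity of [15].

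**Proposition 2.8.** S-stationarity implies P- and R-stationarity. Each of P-, R- and D-stationarity implies C-stationarity. Under MPCC-LICQ, P- and C-stationarity coincide.

*Proof.* For the first claim, take $d=0$. For the second we use an identity that also appears in [1]. For non-negative numbers with $\nu x=\xi y=0$,
$$
(\nu-\omega y)(\xi-\omega x)=\nu\xi+\omega^2xy\ge0. \tag{2.3}
$$
Moving the sum on the left of (2.2) to the right therefore gives a C-multiplier.

Finally, let MPCC-LICQ hold and let $a$ certify C-stationarity. Choose $d$ with $(A_{G_i}^\top d,A_{H_i}^\top d)=(-a_{H_i},-a_{G_i})$ for the biactive pairs with $a_{G_i},a_{H_i}\le0$, and with $A_j^\top d=0$ for all other $j$. Setting those pairs of $a$ to zero gives a vector $b$ that solves (2.2) with all $\bar\omega_i=1$. ∎

At a D-stationary point, $\nabla f(z^*)$ lies in one of the finitely many proper subspaces spanned by subfamilies of the $A_j$. D-stationarity is thus exceptional when the $A_j$ span $\mathbb R^n$. When they do not, it coincides with C-stationarity, and MPCC-MFCQ-D coincides with MPCC-MFCQ-C.

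**Example 2.9.** (a) Minimise $-z_1+2z_3$ subject to
$$
g_1=z_3\ge0,\qquad g_2=z_1-z_2+z_3\ge0,\qquad 0\le z_1\perp z_2\ge0.
$$
The origin satisfies MPCC-MFCQ-T. It is M-stationary, and its only certifying C-multiplier is $(2,0,-1,0)$. A complementary $d\in T$ has $d_1=d_3=0$, and hence $d=0$. So the origin is not D-stationary.

It is not P- or R-stationary either. The first component of (2.2) gives $\bar\omega d_2\ge1$, so $b_H=0$. The second then gives $d_1=b_{g_2}=0$. The third gives $b_{g_1}=2$, so $d_3=0$. This contradicts $d_1-d_2+d_3\ge0$.

(b) Minimise $-z_1-2z_2$ subject to $z_1-z_2\ge0$, $0\le z_1\perp z_2\ge0$ and $0\le z_2\perp z_2\ge0$. The origin is R-stationary, with $d=(\sqrt2,1/\sqrt2)$, $\bar\omega=(\sqrt2,0)$ and $b=0$. It is not P-stationary. Indeed, the first component of (2.2) would force $d_1\ge d_2\ge1$, and the second would then read $-2+d_1+2d_2=-b_g\le0$.

## 3 Solution methods

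The two methods solve the subproblems
$$
(\mathcal P_\pi)\quad\min_{z\in\Omega}\ f(z)+\pi G(z)^\top H(z),\qquad\qquad(\mathcal R_\tau)\quad\min_{z\in\Omega}\ \{f(z):G_i(z)H_i(z)\le\tau\ \forall i\}.
$$
For $z\in\Omega$, let $N(z)$ be the cone of vectors
$$
\sum_i\lambda_i\nabla g_i(z)+\sum_i\mu_i\nabla h_i(z)+\sum_i\big(\nu_i\nabla G_i(z)+\xi_i\nabla H_i(z)\big)
$$
with $\lambda,\nu,\xi\ge0$ and $\lambda_ig_i(z)=\nu_iG_i(z)=\xi_iH_i(z)=0$. As in [1], a feasible point $z$ of a subproblem is an *$\epsilon$-KKT point* if
$$
\operatorname{dist}\Big(\nabla f(z)+\sum_{i=1}^r\omega_i\nabla(G_iH_i)(z),\ N(z)\Big)\le\epsilon. \tag{3.1}
$$
For $(\mathcal P_\pi)$, all $\omega_i=\pi$. For $(\mathcal R_\tau)$, we require $\omega_i\ge0$ and $\omega_i(\tau-G_i(z)H_i(z))=0$.

A *penalisation sequence* consists of $\epsilon^t$-KKT points $z^t$ of $(\mathcal P_{\pi^t})$ with $\pi^t\to\infty$ and $\epsilon^t\to0$. A *relaxation sequence* is defined likewise, with $0<\tau^t\to0$. Their limits are called *penalisation limits* and *relaxation limits*. These notions include accumulation points, since subsequences are sequences of the same kind. We write $s_t=\|z^t-z^*\|$.

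We first express (3.1) through the active functions. Put $\tilde c_{G_i}=G_iH_i/H_i(z^*)$ for $i\in I^G$, $\tilde c_{H_i}=G_iH_i/G_i(z^*)$ for $i\in I^H$, and $\tilde c_j=c_j$ otherwise. Near $z^*$ the functions $\tilde c_j$ and $c_j$ have the same sign, and $\nabla\tilde c_j(z^*)=A_j$.

Let $z$ be an $\epsilon$-KKT point near $z^*$, and let $J\subseteq I^{GH}$. Define $a_{g_i}=\lambda_i$, $a_{h_i}=\mu_i$ and
$$
\begin{aligned}
(a_{G_i},a_{H_i})&=(\nu_i,\xi_i)&&(i\in J),\\
(a_{G_i},a_{H_i})&=(\nu_i-\omega_iH_i(z),\ \xi_i-\omega_iG_i(z))&&(i\in I^{GH}\setminus J),\\
a_{G_i}&=H_i(z^*)\big(\nu_i/H_i(z)-\omega_i\big)&&(i\in I^G),
\end{aligned}
$$
and symmetrically for $i\in I^H$. For $i\in I^G$ we have $\xi_i=0$ and $\nu_i\nabla G_i=(\nu_i/H_i)\nabla(G_iH_i)$ at $z$. Hence (3.1) becomes
$$
\Big\|\nabla f(z)+\sum_{i\in J}\omega_i\nabla(G_iH_i)(z)-\sum_ja_j\nabla\tilde c_j(z)\Big\|\le\epsilon. \tag{3.2}
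$$
By (2.3), $a$ is a C-multiplier. It is an S-multiplier if $J=I^{GH}$.

Call pair $i$ *open* at $z$ if $G_i(z)>0$ and $H_i(z)>0$. Then $a_jc_j(z)=0$ unless $c_j$ belongs to an open pair $i\notin J$. For such a pair,
$$
\begin{aligned}
(a_{G_i},a_{H_i})&=-\omega_i\,(H_i(z),G_i(z))&&(i\in I^{GH}\setminus J),\\
a_{G_i}&=-\omega_iH_i(z^*)&&(i\in I^G),
\end{aligned} \tag{3.3}
$$
and symmetrically for $i\in I^H$. In particular, $a_jc_j(z)\le0$ for all $j$.

Quasinormality was used in [20] to bound augmented Lagrangian multipliers. Here the multipliers of constraints that hold with equality can be unbounded. We therefore replace those multipliers and keep the others.

**Lemma 3.1.** Let $z^t\to z^*$, and let $a^t$ be C-multipliers such that $a^t_jc_j(z^t)\le0$ for all $j$ and $w^t=\sum_ja_j^t\nabla\tilde c_j(z^t)$ is bounded. Then there are vectors $b^t$ such that

- $w^t=\sum_jb_j^t\nabla\tilde c_j(z^t)$;
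- each $b^t_j$ is zero or has the sign of $a^t_j$;
- $b_j^t=a_j^t$ whenever $c_j(z^t)\ne0$.

Along a subsequence, either $b^t$ converges, or $(z^t-z^*)/s_t\to d$ and $b^t/\|b^t\|$ tends to an abnormal C-multiplier that has a violating sequence with direction $d$. In particular, the first alternative holds in each of the following cases:

(a) MPCC-QN-R holds and the $a^t$ are S-multipliers;

(b) MPCC-QN-D holds and $(z^t-z^*)/s_t$ tends to an element of $T$.

*Proof.* Apply Carathéodory's lemma to the part of the sum with $c_j(z^t)=0$. It rewrites this part, without reversing any sign, using linearly independent gradients $\nabla\tilde c_j(z^t)$, $j\in B^t$, with non-zero coefficients. This defines $b^t$.

Suppose that $b^t$ has no convergent subsequence. Then $\|b^t\|\to\infty$, and along a subsequence $b^t/\|b^t\|$ tends to an abnormal C-multiplier $\bar a$. For large $t$, $b^t_j$ has the sign of $\bar a_j$ whenever $\bar a_j\ne0$. For such $t$ we have $z^t\ne z^*$, since otherwise the $A_j$ with $\bar a_j\ne0$ would be linearly independent. We may thus assume that $(z^t-z^*)/s_t\to d$.

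Choose $e^t$ with $\nabla\tilde c_j(z^t)^\top e^t=-b^t_j$ for $j\in B^t$, and put $y^t=z^t+\delta_te^t$. For sufficiently small $\delta_t>0$, we have $\|y^t-z^t\|\le s_t/t$ and $b^t_jc_j(y^t)<0$ for $j\in B^t$. For the other indices with $b_j^t\ne0$, the strict inequality already holds at $z^t$ and persists at $y^t$. So $(y^t)$ is a violating sequence for $\bar a$ with direction $d$. ∎

A first consequence weakens MPCC-MFCQ-R in part (ii) of both convergence theorems of [1].

**Proposition 3.2.** Let MPCC-QN-R hold at $z^*$, and let $z^t\to z^*$ be a penalisation or relaxation sequence. If $\omega_i^tG_i(z^t)\to0$ and $\omega^t_iH_i(z^t)\to0$ for $i\in I^{GH}$, then $z^*$ is S-stationary.

*Proof.* Take $J=I^{GH}$ in (3.2). The sum over $J$ tends to zero, and Lemma 3.1(a) applies. ∎

For the converse statements we adapt the standard approximation of normals under set convergence [21, Chapter 6].

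**Lemma 3.3.** Let $X^t$ be closed sets, $0<\sigma_t\to0$ and $d,w\in\mathbb R^n$. Put $U^t=\{u:\|u-d\|\le1,\ z^*+\sigma_tu\in X^t\}$. Suppose that $\operatorname{dist}(d,U^t)\to0$ and that, for some $L\ge0$,
$$
w^\top(u-d)+L\|u-d\|^2\ge-o(1)\quad\text{uniformly for }u\in U^t.
$$
Then there are $u^t\to d$ and smooth functions $\psi_t$ such that, for large $t$, the point $z^t=z^*+\sigma_tu^t$ locally minimises $\psi_t$ on $X^t$, and $\nabla\psi_t(z^t)\to w$.

*Proof.* Let $u^t$ minimise $F(u)=w^\top(u-d)+(L+1)\|u-d\|^2$ on $U^t$. Then $\|u^t-d\|^2-o(1)\le F(u^t)\le o(1)$, so $u^t\to d$. Take $\psi_t(z)=\sigma_tF((z-z^*)/\sigma_t)$. ∎

### 3.1 Penalisation

**Theorem 3.4.** Let MPCC-QN-D hold at the feasible point $z^*$.

(i) If a penalisation sequence converges to $z^*$, then $z^*$ is P- or D-stationary, and hence C-stationary. Moreover,
$$
\max_i\min\{G_i(z^t),H_i(z^t)\}=O(1/\pi^t). \tag{3.4}
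$$
If $z^*$ is not D-stationary, then $\|z^t-z^*\|=O(1/\pi^t)$.

(ii) If $z^*$ is P-stationary, then it is a penalisation limit, for any prescribed $\pi^t\to\infty$.

(iii) Under MPCC-CRCQ, $z^*$ is a penalisation limit if and only if it is P-stationary.

*Proof.* (i) We pass to subsequences freely. The estimates still follow for the whole sequence, because the argument applies to every subsequence. Assume that $\pi^ts_t$, $\pi^tG_i(z^t)$ and $\pi^tH_i(z^t)$ converge in $[0,\infty]$, and that $\{j:c_j(z^t)=0\}$ does not depend on $t$.

*Step 1: the direction of approach.* For $i\in I^{GH}$,
$$
\nabla(G_iH_i)(z)=\nabla q_i(z-z^*)+o(\|z-z^*\|). \tag{3.5}
$$
Take $J=I^{GH}$ and divide (3.2) by $\rho_t=1+\pi^ts_t$. By (3.5), Lemma 3.1(a) applies to $a^t/\rho_t$ and gives a convergent sequence $b^t\to b$. Since $\pi^t/\rho_t\to\infty$, formula (3.3) shows that no pair in $I^G\cup I^H$ is open. Hence $z^t\in X_0$ and $b^t_jc_j(z^t)=0$ for all $j$.

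Suppose that $\pi^ts_t\to\infty$, and let $(z^t-z^*)/s_t\to d\in T_0$. In the limit, $\sum_i\nabla q_i(d)=\sum_jb_jA_j$, and $b$ is complementary to $d$. Multiplying by $d$ gives $2\sum_iq_i(d)=0$. All terms are non-negative, so $d\in T$.

*Step 2: bounded multipliers.* Now let $J$ consist of the $i\in I^{GH}$ for which both
$$
x_i=\lim_t\pi^tG_i(z^t)\qquad\text{and}\qquad y_i=\lim_t\pi^tH_i(z^t)
$$
are finite. The sum over $J$ in (3.2) is bounded. If $\pi^ts_t$ is bounded, then $J=I^{GH}$ and Lemma 3.1(a) applies. Otherwise Lemma 3.1(b) applies, by Step 1. We obtain a new sequence $b^t\to b$ of C-multipliers with
$$
\nabla f(z^*)+\sum_{i\in J}(y_iA_{G_i}+x_iA_{H_i})=\sum_jb_jA_j. \tag{3.6}
$$
By (3.3), an open pair in $I^{GH}\setminus J$ would make $b^t$ unbounded. So all open pairs lie in $J$, which proves (3.4). It also follows that
$$
b_j=0\ \text{ if }c_j(z^t)>0,\qquad b_{G_i},b_{H_i}\ge0\ \text{ for }i\in J. \tag{3.7}
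$$

*Step 3: stationarity.* Suppose that $\pi^ts_t$ is bounded, and let $\pi^t(z^t-z^*)\to e\in T_0$. Then $x_i=A_{G_i}^\top e$ and $y_i=A_{H_i}^\top e$ for $i\in I^{GH}$. By (3.6) and (3.7), $z^*$ is P-stationary.

Suppose instead that $\pi^ts_t\to\infty$. Subtract $(y_i,x_i)$ from $(b_{G_i},b_{H_i})$ for $i\in J$. By (2.3), (3.6) and (3.7), the result is a C-multiplier representing $\nabla f(z^*)$. It is complementary to $d$, because $b$ is, and because $A_{G_i}^\top d=A_{H_i}^\top d=0$ for $i\in J$. So $z^*$ is D-stationary. This also proves the last claim of (i).

(ii) Let $d$ and $b$ certify P-stationarity. Put $w=\sum_jb_jA_j$, $\sigma_t=1/\pi^t$ and $X^t=X_0$. Uniformly for $u\in U^t$,
$$
w^\top(u-d)=w^\top u=\sigma_t^{-1}\sum_jb_jc_j(z^*+\sigma_tu)+o(1)\ge-o(1).
$$
Together with Lemma 2.5(i), this lets us apply Lemma 3.3. It gives $z^t\in X_0$ with $\pi^t(z^t-z^*)\to d$. By Lemma 2.5(ii), there are bounded S-multipliers $b^t$ with $b_j^tc_j(z^t)=0$ and $\sum_jb^t_j\nabla c_j(z^t)\to w$. By (3.5) and (2.2), we also have
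$$
\nabla f(z^t)+\pi^t\sum_{i\in I^{GH}}\nabla(G_iH_i)(z^t)\to w.
$$
For $i\in I^G$, the gradient of the penalty term is $\pi^tH_i(z^t)\nabla G_i(z^t)$. We absorb it by taking $\nu_i=b^t_{G_i}+\pi^tH_i(z^t)$, which is non-negative for large $t$. We treat $I^H$ symmetrically and take the other multipliers from $b^t$. Then (3.1) holds with $\epsilon^t\to0$.

(iii) It remains to show that a limit is P-stationary. Start from (3.6) and (3.7), and put $d^t=\pi^te(z^t)$ with $e(\cdot)$ from Lemma 2.6. Then
$$
A_j^\top d^t=(1+o(1))\,\pi^tc_j(z^t)\qquad\text{for all }j.
$$
For large $t$, it follows that $d^t\in T_0$ and that $b$ is complementary to $d^t$. For $i\in J$ we have $\nabla q_i(d^t)\to y_iA_{G_i}+x_iA_{H_i}$.

A pair $i\in I^{GH}\setminus J$ is not open. By symmetry, assume that $G_i(z^t)=0$ and $\pi^tH_i(z^t)\to\infty$. Then $b_{H_i}=0$ and $\nabla q_i(d^t)=(A_{H_i}^\top d^t)A_{G_i}$, with a coefficient tending to $+\infty$. Add this coefficient to $b_{G_i}$. Doing so for all such pairs gives, for large $t$, an S-multiplier $\hat b^t$ complementary to $d^t$ with
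$$
\sum_j\hat b^t_jA_j-\sum_{i\in I^{GH}}\nabla q_i(d^t)\to\nabla f(z^*).
$$
The pairs $(d,b)$ admitted in Definition 2.7 form a finite union of polyhedral cones. Their image under the linear map $(d,b)\mapsto\sum_jb_jA_j-\sum_i\nabla q_i(d)$ is therefore closed, and so contains $\nabla f(z^*)$. ∎

Feasibility of the limit is an assumption in [1, Theorem 3.1], and [1, Example 3.3] shows that it can fail. Estimate (3.4) rules out this failure near qualified points.

**Corollary 3.5.** If MPCC-QN-D holds at $z^*$, then every penalisation limit sufficiently close to $z^*$ is feasible.

*Proof.* Suppose that infeasible penalisation limits $x^k\in\Omega$ tend to $z^*$. From a penalisation sequence converging to $x^k$, pick a term $z$ with $\|z-x^k\|\le1/k$, $\epsilon\le1/k$, $\pi\ge k$ and $\pi\max_i\min\{G_i(z),H_i(z)\}\ge k$. These terms form a penalisation sequence that tends to $z^*$ and violates (3.4). ∎

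### 3.2 Relaxation

**Theorem 3.6.** Let MPCC-QN-D hold at the feasible point $z^*$.

(i) If a relaxation sequence converges to $z^*$, then $z^*$ is R- or D-stationary, and hence C-stationary. Moreover,
$$
\omega_i^t\max\{G_i(z^t),H_i(z^t)\}=O(1)\qquad(i=1,\dots,r). \tag{3.8}
$$
If $z^*$ is not D-stationary, then $\|z^t-z^*\|=O(\sqrt{\tau^t})$.

(ii) If $z^*$ is R-stationary, then it is a relaxation limit, for any prescribed $0<\tau^t\to0$.

*Proof.* (i) We again pass to subsequences freely. Assume that $s_t/\sqrt{\tau^t}$ converges in $[0,\infty]$ and that $\{i:\omega^t_i>0\}$ is constant. Since $z^t\in\Omega$ and all products are at most $\tau^t$,
$$
\tau^t=o(s_t^2)\ \text{ and }\ (z^t-z^*)/s_t\to d\qquad\Longrightarrow\qquad d\in T. \tag{3.9}
$$

Take $J=\emptyset$ in (3.2) and apply Lemma 3.1. Suppose that its second alternative holds, with multiplier $\bar a$ and direction $d$. By MPCC-QN-R, $\bar a$ is not an S-multiplier. Say $\bar a_{G_i}<0$ with $i\in I^{GH}$. Then $a^t_{G_i}<0$ for large $t$, so $\omega_i^t>0$ and $\tau^t=G_i(z^t)H_i(z^t)$. By (2.1), $G_i(z^t)=o(s_t)$, and hence $\tau^t=o(s_t^2)$. Now (3.9) contradicts MPCC-QN-D.

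Thus $b^t\to b$, where $b$ is a C-multiplier with $\nabla f(z^*)=\sum_jb_jA_j$. Pairs with $\omega^t_i>0$ are open, so (3.3) gives (3.8).

Suppose that $s_t/\sqrt{\tau^t}$ is bounded, and let $(z^t-z^*)/\sqrt{\tau^t}\to e$. The active function of each pair in $I^G\cup I^H$ is $O(\tau^t)$, so $e\in T_0$. Also $q_i(e)\le1$ for $i\in I^{GH}$. Let $i\in I^{GH}$ have $\omega^t_i>0$. Then $q_i(e)=1$, and by (3.8) we may assume that $\omega_i^t\sqrt{\tau^t}\to\bar\omega_i$. Formula (3.3) gives
$$
b_{G_i}A_{G_i}+b_{H_i}A_{H_i}=-\bar\omega_i\nabla q_i(e).
$$
Move these terms to the left-hand side, and put $\bar\omega_i=0$ for the other biactive pairs. What remains of $b$ is an S-multiplier complementary to $e$. So $z^*$ is R-stationary.

Suppose instead that $\tau^t=o(s_t^2)$, and let $(z^t-z^*)/s_t\to d$. By (3.9), $d\in T$. Consider $j$ with $A_j^\top d>0$. If $c_j$ is one of the $g_i$, then $b_j=0$. Otherwise we may assume that $c_j=G_i$ with $i\in I^{GH}$. Then $H_i(z^t)/G_i(z^t)\to0$, so (3.8) gives $b_j^t=-\omega_i^tH_i(z^t)\to0$. Hence $b$ is complementary to $d$, and $z^*$ is D-stationary. This also proves the last claim of (i).

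(ii) Let $d,\bar\omega,b$ certify R-stationarity. Put $w=\nabla f(z^*)$ and $\sigma_t=\sqrt{\tau^t}$, and let $X^t$ be the feasible set of $(\mathcal R_{\tau^t})$. We check the assumptions of Lemma 3.3.

For $0<\theta<1$, Lemma 2.5(i) gives points $z^*+\sigma_t(\theta d+o(1))$ in $X_0$. They lie in $X^t$ for large $t$, because $q_i(\theta d)<1$. Hence $\operatorname{dist}(d,U^t)\to0$.

Uniformly for $u\in U^t$, we have $q_i(u)\le1+o(1)$ and $\sum_jb_jA_j^\top u\ge-o(1)$. The latter uses that the active function of each pair in $I^G\cup I^H$ is $O(\sigma_t^2)$. Since $\bar\omega_iq_i(d)=\bar\omega_i$, there is $L\geq 0$ such that
$$
w^\top(u-d)=\sum_jb_jA_j^\top u-\sum_i\bar\omega_i\big(q_i(u)-q_i(d)-q_i(u-d)\big)\ge-o(1)-L\|u-d\|^2.
$$

Let $z^t$ and $\psi_t$ be given by Lemma 3.3. Then $z^t$ locally minimises on $\Omega$ the function
$$
\max\{\psi_t-\psi_t(z^t),\ G_1H_1-\tau^t,\ \dots,\ G_rH_r-\tau^t\}.
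$$
By Lemma 2.5(ii), there are weights $\omega_0,\dots,\omega_r\ge0$ summing to one such that
$$
\omega_0\nabla\psi_t(z^t)+\sum_{i=1}^r\omega_i\nabla(G_iH_i)(z^t)\in N(z^t).
$$
For $i\ge1$, $\omega_i$ vanishes unless $G_i(z^t)H_i(z^t)=\tau^t$.

Suppose that $\omega_0=0$ for infinitely many $t$. Multiplying the weights by $t/\sigma_t$ then gives a relaxation sequence for the zero objective that violates (3.8). So $\omega_0>0$ for large $t$. Dividing by $\omega_0$ gives (3.1) with $\epsilon^t=\|\nabla f(z^t)-\nabla\psi_t(z^t)\|\to0$. ∎

By these theorems, neither method can converge to the M-stationary origin in Example 2.9(a), although MPCC-MFCQ-T holds there. The conclusion is therefore strictly stronger than those of [1, 6] even under their own assumptions. In Example 2.9(b), the origin is a relaxation limit but not a penalisation limit, so the two methods have different limit sets.

**Table 1.** Comparison with the closest first-order results for these two methods.

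| Result | Method | Qualification | Feasible limits are | Points shown to be limits |
|---|---|---|---|---|
| [4, 5] | penalisation | MPCC-LICQ | C | – |
| [6, 7] | relaxation | MPCC-MFCQ-T | C | – |
| [12] | relaxation | MPCC-LICQ, nondegeneracy | C | C |
| [1] | both | MPCC-MFCQ-C | C | – |
| Theorem 3.4(i), (ii) | penalisation | MPCC-QN-D | P or D | P |
| Theorem 3.4(iii) | penalisation | MPCC-CRCQ | P | P |
| Theorem 3.6 | relaxation | MPCC-QN-D | R or D | R |

As in [1], we allow an error only in the gradient equation, whereas [7] allows errors in all KKT conditions. The sequences in our converse statements are inexact, whereas those of [12] are exact. For local minimisers of the relaxed problems, distance estimates of order $\sqrt\tau$ go back to [22].

Example 2.4 shows that our theorems cover problems that are not AC-regular. In the other direction, AC-regularity could not replace MPCC-QN-D. Let $\Psi(x)=e^{-1/x^2}\sin^2(1/x)$ with $\Psi(0)=0$, and minimise $-z_3$ subject to
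$$
z_2=0,\qquad0\le z_1\perp z_2\ge0,\qquad0\le\Psi(z_1)\perp1+z_3\ge0.
$$
The origin is AC-regular, since the relevant cone is $\mathbb R^2\times\{0\}$ at every point. For the same reason, it is not C-stationary. Let $x^t\downarrow0$ be local maximisers of $\Psi$. The points $(x^t,0,0)$ are exact KKT points of both subproblems for $\tau^t=1/\pi^t=\Psi(x^t)$, and they converge to the origin.

### 3.3 Sharpness

The *first-order data* at $z^*$ are the values and gradients of $f,g,h,G,H$ at $z^*$. They determine whether MPCC-MFCQ-D holds and which stationarity concepts $z^*$ satisfies.

**Theorem 3.7.** Suppose that $z^*$ is not S-stationary, and that either $z^*$ is D-stationary or MPCC-MFCQ-D fails. Then, for each of the two methods, there is an MPCC with $C^1$ functions, the same objective and the same first-order data, for which a sequence of exact KKT points converges to $z^*$.

*Proof.* There are a unit vector $d$ and a non-zero $\bar a$ complementary to $d$ such that one of the following holds:

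- (A) $d\in T$, and $\bar a$ is a C-multiplier with $\sum_j\bar a_jA_j=\nabla f(z^*)$;
- (B) $d\in T$, and $\bar a$ is an abnormal C-multiplier;
- (C) $d\in T_0$, and $\bar a$ is an abnormal S-multiplier.

In (A), $\bar a\ne0$ because $z^*$ is not S-stationary. Case (C) covers the failure of MPCC-MFCQ-R. Indeed, $T_0\ne\{0\}$ by Farkas' lemma, and for $d\in T_0$ the numbers $\bar a_jA_j^\top d$ are non-negative with sum zero.

Put $s=s_t=4^{-t}$ and $z^t=z^*+sd$. Let $\chi$ be smooth, equal to one near zero, and supported in the open unit ball. Keep the inactive functions, and replace each $c_j$ by
$$
A_j^\top(z-z^*)+\sum_t\chi\big(2(z-z^t)/s_t\big)\big(\delta_j^t+(u_j^t)^\top(z-z^t)\big).
$$
The summands have disjoint supports. If $\delta^t_j=o(s_t)$ and $u^t_j\to0$, this function is $C^1$, with value zero and gradient $A_j$ at $z^*$. We may therefore prescribe any values $c_j(z^t)=sA_j^\top d+o(s)$ and any gradients $\nabla c_j(z^t)=A_j+o(1)$. Unless stated otherwise, we use $sA_j^\top d$ and $A_j$. Below, functions are evaluated at $z^t$ and $t$ is large.

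Let $m=1$ in (A), and $m=s^{-1/2}$ in (B) and (C). Write $(\bar\nu_i,\bar\xi_i)=(\bar a_{G_i},\bar a_{H_i})$, with absent components set to zero. Take $\lambda_i=m\bar a_{g_i}$ and $\mu_i=m\bar a_{h_i}$. We choose the remaining quantities so that feasibility, the sign conditions and complementary slackness hold, and
$$
(\nu_i-\omega_iH_i,\ \xi_i-\omega_iG_i)=m(\bar\nu_i,\bar\xi_i)+o(m)\qquad(i=1,\dots,r). \tag{3.10}
$$

*Penalisation, cases (A) and (B).* Let $\pi=s^{-2}$. For biactive pairs with $A_{G_i}^\top d=A_{H_i}^\top d=0$ and $\bar\nu_i,\bar\xi_i\le0$, prescribe $(G_i,H_i)=-(m/\pi)(\bar\xi_i,\bar\nu_i)$. For all pairs, put
$$
\nu_i=m\bar\nu_i+\pi H_i,\qquad\xi_i=m\bar\xi_i+\pi G_i. \tag{3.11}
$$
Both vanish for the pairs just modified. Any other pair with $G_i=H_i=0$ has $\bar\nu_i,\bar\xi_i\ge0$. Each remaining pair has, up to symmetry, $G_i=0$, $\bar\xi_i=0$ and $\pi H_i/m\to\infty$. It therefore has $\xi_i=0\le\nu_i$.

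*Penalisation, case (C).* Let $\pi=s^{-1}$. Use (3.11) for $i\in I^G\cup I^H$, which is admissible since $\pi/m\to\infty$. For $i\in I^{GH}$, use $(\nu_i,\xi_i)=m(\bar\nu_i,\bar\xi_i)$. The error in (3.10) is $O(\pi s)=o(m)$.

*Relaxation.* Let $\tau=s^4$ in (A) and (B), and $\tau=s^{3/2}$ in (C). If $\bar\nu_i,\bar\xi_i\ge0$, take $\omega_i=0$ and $(\nu_i,\xi_i)=m(\bar\nu_i,\bar\xi_i)$. The product $G_iH_i$ is then zero in (A) and (B), and is $O(s^2)$ in (C), so it is at most $\tau$.

Otherwise assume, by symmetry, that $\bar\nu_i<0$. If $i\in I^G$, leave $H_i$ unchanged. If $i\in I^{GH}$, which does not happen in (C), prescribe
$$
H_i=\sqrt{\tau\bar\nu_i/\bar\xi_i}\ \text{ if }\bar\xi_i<0,\qquad H_i=sA_{H_i}^\top d+s^{3/2}\ \text{ if }\bar\xi_i=0.
$$
In each case take $G_i=\tau/H_i=o(s)$, $\omega_i=-m\bar\nu_i/H_i$ and $\nu_i=\xi_i=0$. The left-hand side of (3.10) is then $m\bar\nu_i\,(1,\tau/H_i^2)$, as required.

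In all cases, (3.10) shows that the residual in the gradient equation is
$$
\nabla f(z^t)-m\sum_j\bar a_jA_j+o(m)=o(m).
$$
Fix $j$ with $\bar a_j\ne0$. The coefficient of $\nabla c_j(z^t)$ in this equation has magnitude $m(|\bar a_j|+o(1))$. A suitable choice of $u_j^t\to0$ therefore cancels the residual exactly. ∎

**Corollary 3.8.** Fix first-order data at a feasible point $z^*$. Some MPCC with these data has $z^*$ as a penalisation (respectively, relaxation) limit if and only if at least one of the following holds:

- MPCC-MFCQ-D fails;
- $z^*$ is D-stationary;
- $z^*$ is P-stationary (respectively, R-stationary).

*Proof.* Necessity follows from Theorems 2.3, 3.4(i) and 3.6(i). In the third case, replace all constraint functions by their linearisations and apply Theorem 3.4(ii) or 3.6(ii). This includes all S-stationary points. Theorem 3.7 covers the remaining cases. ∎

If MPCC-MFCQ-D fails, the first-order data of the constraints thus place no restriction on $\nabla f$ at a limit. If it holds, the stationarity conclusions of Theorems 3.4(i) and 3.6(i) are the strongest that these data allow.

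## 4 Application

### 4.1 The hyperparameter tuning model

We use the cross-validation model of [1, Section 4], stacked over the folds. Its variable is $z=(C,\gamma,\zeta,\alpha,\underline v,\bar v,u)$, and its objective $f$ is a weighted average of the validation losses $\zeta$. The constraints are
$$
\begin{gathered}
C\ge0,\qquad\gamma\ge0,\qquad\zeta\ge0,\qquad\zeta-\mathbf 1+\bar Q(\gamma)\alpha+\bar Yu\ge0,\\
Q(\gamma)\alpha-\mathbf 1-\underline v+\bar v+Yu=0,\qquad Y^\top\alpha=0,\\
0\le\alpha\perp\underline v\ge0,\qquad0\le C\mathbf 1-\alpha\perp\bar v\ge0.
\end{gathered}\tag{$\mathcal M$}
$$
The matrix $Q(\gamma)$ has one diagonal block per fold, with entries $y_iy_j\exp(-\gamma\|x_i-x_j\|^2)$ for the training inputs $x_i$ and labels $y_i=\pm1$. It is positive semidefinite for $\gamma\ge0$. The matrix $Y$ has one column per fold, containing that fold's training labels. The matrices $\bar Q(\gamma)$ and $\bar Y$ are the validation counterparts.

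### 4.2 Theoretical properties of the model

**Proposition 4.1.** MPCC-QN-D holds at every feasible point $z^*$ of $(\mathcal M)$ with $\gamma^*>0$.

*Proof.* Let $a$ be an abnormal C-multiplier, extended by zero to the inactive functions. The derivative in $\zeta$ shows that the multipliers of the two validation constraints sum to zero. They are non-negative, so they vanish.

Let $\mu,\eta$ be the multipliers of the two equations, and let $(\nu^1,\xi^1)$ and $(\nu^2,\xi^2)$ be those of the two families of pairs. The derivatives in $\underline v,\bar v,u,\alpha$ give
$$
\xi^1=\mu,\qquad\xi^2=-\mu,\qquad Y^\top\mu=0,\qquad Q(\gamma^*)\mu+Y\eta+\nu^1-\nu^2=0.
$$
Following [1, Proposition 4.2], multiply the last equation by $\mu$:
$$
\mu^\top Q(\gamma^*)\mu+(\nu^1)^\top\xi^1+(\nu^2)^\top\xi^2=0.
$$
Each term is non-negative, so $\mu^\top Q(\gamma^*)\mu=0$.

The Gaussian kernel matrix of distinct points is positive definite [23, Theorem 6.10]. Hence, within each fold, $\sum_{i:x_i=x}y_i\mu_i=0$ for each input value $x$. It follows that $Q(\gamma)\mu=0$ for *every* $\gamma$. The function $\sum_ja_jc_j$ is therefore affine. Its value and gradient vanish at $z^*$, so it is identically zero, and $a$ has no violating sequence. ∎

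This goes beyond what the Mangasarian–Fromovitz conditions can give. Suppose that two identical training examples $i,k$ of one fold have $0<\alpha_i,\alpha_k<C$. Taking $\mu=\xi^1=-\xi^2$ equal to the difference of their coordinate vectors gives an abnormal S-multiplier. So even MPCC-MFCQ-R fails there.

Feasibility of the limits follows from the classical monotonicity argument for linear complementarity problems [24].

**Proposition 4.2.** Every penalisation limit for $(\mathcal M)$ is feasible.

*Proof.* Let $z$ be an $\epsilon$-KKT point of $(\mathcal P_\pi)$. We first construct a feasible point $z'$ with the same $(C,\gamma)$, whose norm is bounded when $z$ ranges over a bounded set.

Let $\alpha'$ minimise $\frac12\alpha^\top Q(\gamma)\alpha-\mathbf 1^\top\alpha$ subject to $0\le\alpha\le C\mathbf 1$ and $Y^\top\alpha=0$. Put $p=Q(\gamma)\alpha'-\mathbf 1$. The KKT conditions of this problem are solvable, and they require
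$$
(p+Yu')_i\ge0\ \text{ if }\alpha_i'<C,\qquad(p+Yu')_i\le0\ \text{ if }\alpha_i'>0.
$$
They confine each component of $u'$ to a non-empty closed interval whose finite endpoints are among the $\pm p_i$. We can thus take $\|u'\|_\infty\le\|p\|_\infty$. Let $\underline v'$ and $\bar v'$ be the positive and negative parts of $p+Yu'$, and take the smallest feasible $\zeta'$.

Put $\Delta z=z'-z$ and $\Phi=G^\top H$. For fixed $(C,\gamma)$ all constraint functions are affine. Hence $w^\top\Delta z\ge0$ for every $w\in N(z)$. The two equations of $(\mathcal M)$ give
$$
\Delta\alpha^\top(\Delta\underline v-\Delta\bar v)=\Delta\alpha^\top Q(\gamma)\Delta\alpha\ge0,
$$
and therefore
$$
0=\Phi(z')=\Phi(z)+\nabla\Phi(z)^\top\Delta z+\Delta\alpha^\top(\Delta\underline v-\Delta\bar v)\ge\Phi(z)+\nabla\Phi(z)^\top\Delta z.
$$
Testing (3.1) with $\Delta z$ now yields
$$
\pi\Phi(z)\le(\|\nabla f(z)\|+\epsilon)\,\|\Delta z\|.
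$$
So $\Phi(z^t)\to0$ along every convergent penalisation sequence. ∎

Relaxation limits are always feasible. Combining the two propositions with Theorems 3.4 and 3.6 gives our final result.

**Corollary 4.3.** For any data set, every accumulation point of a penalisation or relaxation sequence for $(\mathcal M)$ is feasible. If it has $\gamma>0$, it is P- or D-stationary for penalisation, and R- or D-stationary for relaxation. In particular, it is then C-stationary.

## 5 Conclusion

The convergence theorems of [1] remain true under directional quasinormality, with a conclusion strictly stronger than C-stationarity. For $C^1$ problems, MPCC-MFCQ-D is the weakest first-order assumption that restricts the limits, and our conclusions are the strongest first-order ones. Under constant rank, the feasible limits of penalisation are exactly the P-stationary points. For the SVM model, the only remaining requirement on the limit is $\gamma>0$.

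We have not determined, for a fixed general problem, which D-stationary points are limits. First-order data never exclude such a point, so any further restriction must use information about the constraints near it.
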